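# Causal Inference With Self-Censoring And No Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of a treatment on an outcome that influences its own missingness. Chen et al. (2023) use a randomized incentive to test whether the treatment is a shadow variable, and stop if it is not. We ask whether the incentive can supply a substitute. With a binary incentive and two continuous covariates, there are curves in covariate space along which their test is passed, but the curves change with the value of the missing outcome. We show that these curves can replace a shadow variable, and that the data can verify the replacement. For every smooth response mechanism and almost every law of a finite-valued outcome, any solution of the weighting equation that is constant along the curves equals the true inverse response probability. For a continuous outcome, the same holds with three covariates and a rank condition, for a Baire-generic outcome law. Neither count can be lowered. For finite outcomes we also give a consistent test and estimator, with a root-$n$ rate for trimmed effects.

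## 1 Introduction

An outcome is self-censoring when its value affects whether it is reported. In graphical missing data models this rules out nonparametric identification of the full data law (Nabi et al., 2020). The usual remedy is a *shadow variable*, which is associated with the outcome but independent of response given the outcome and the other covariates (D'Haultfœuille, 2010; Miao et al., 2015). Such a variable can be hard to find, since whatever predicts a sensitive behavior may also predict willingness to discuss it.

Chen et al. (2023) observed that a randomized incentive to respond can be used to examine a candidate. Their condition C2 asks whether the treatment is independent of the incentive among respondents with the same outcome and covariates. Together with their other conditions, and a faithfulness assumption extended to respondents, it implies that the treatment is a shadow variable. The incentive then plays no further part.

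We ask what the incentive can do when every variable fails this test. A variable passes when changing it leaves the proportional effect of the incentive unchanged. Even if no covariate has this property, a change in one continuous covariate can be offset by a change in another. Two obstacles remain. The offsetting change depends on the outcome, so it need not define any fully observed variable. Also, it passes the test by construction, so passing is no longer evidence of anything.

We overcome both with one condition: the inverse probability weighting equation should have a solution that is unaffected by these offsetting changes. For a generic outcome law, we prove that any such solution is the true weight. For finite outcomes this assumes only smoothness and positivity of the response mechanism. The condition holds in models where every variable affects response, baseline response is unrestricted, and the incentive acts differently on each outcome value. We also determine how many continuous covariates a binary incentive needs: two for a finite outcome and three for a continuous one.

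**Related work on self-censoring**: Recent shadow variable methods take the exclusion restriction as given (Li et al., 2023; Zuo et al., 2026; Díaz, 2026; Bücker, 2026). The closest precedent for searching is Zhao et al. (2021), who look for a linear combination of covariates that is excluded from a semiparametric response model. Our curves are nonlinear and depend on the outcome. D'Haultfœuille (2010) showed that a shadow variable is refuted when the weighting equation has no valid solution; our main theorem is a generic converse for our class of weights.

Methods that use the incentive as an instrument restrict the selection bias or the interaction between instrument and outcome (Tchetgen Tchetgen and Wirth, 2017; Sun et al., 2018, 2023; Zhang et al., 2025). We leave that interaction free and restrict the interaction with a few covariates, so the models are not nested. To our knowledge, none of these methods has a test that is sound against arbitrary smooth response mechanisms. Identification through nonlinearity appears in Escanciano et al. (2016), and generic completeness in Andrews (2017).

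Our proofs borrow three classical ideas. Counting Taylor coefficients goes back to Hilbert's thirteenth problem (Hilbert, 1902). Generic differential operators are inverted by linear algebra in Gromov (1986, §2.3.8). Vitushkin and Henkin (1967) show that sums of functions of fewer variables form a small set.

## 2 Motivating Example

Chen et al. (2023) describe a sexual education program whose effect on condom use is measured by a survey. Participants are randomized to a human interviewer or an automated one. Suppose the program makes people more comfortable discussing sex, and that age and income affect both behavior and response. Then none of these variables is a shadow variable. Suppose also that automation matters most to people with the stigmatized answer. Then the usual instrumental variable restrictions are doubtful too.

Now take two people with the same enrollment and true answer but different ages and incomes. If they are equally likely to answer a human, they may well be equally likely to answer the machine. If the proportional gain from automation also shrinks as willingness grows, then equal gains reveal equal willingness. The gains can be computed from respondents. We use this matching to correct for self-censoring, and we test whether it is valid.

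The example also shows a weakness of C2. Suppose enrollment affects response only through the chance of being reached by telephone, and the interview mode matters only after contact. Enrollment then multiplies both response probabilities by the same factor. Condition C2 holds for every outcome law, although the treatment is not a shadow variable. Chen et al. exclude this case by extended faithfulness. We do not need that assumption.

## 3 Model and Problem Setup

Let $A$ be a finite-valued treatment, $Y^{(1)}$ the true outcome, $R_Y$ its response indicator, and $I\in\{0,\dots,k\}$ the incentive. The outcome space $\mathcal Y$ is either a set of $K\ge2$ real numbers or a compact interval. In the first case $\int dy$ denotes a sum.

We split the pre-treatment covariates into $Z$, which has a positive density on an open set $\Omega\subset\mathbb R^d$, and a possibly empty vector $W$. Write $V=(A,W)$, and assume $(V,Z)$ has product support. Define

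$$p(y\mid z)=p(Y^{(1)}=y\mid V=v,Z=z),$$
$$\pi_i(y,z)=p(R_Y=1\mid Y^{(1)}=y,V=v,Z=z,I=i).$$

These functions, and those derived from them, also depend on $v$, which we suppress. We assume the following.

- **(M1)** The observed outcome $Y$ equals $Y^{(1)}$ when $R_Y=1$ and is missing otherwise.
- **(M2)** $I$ is independent of $(Y^{(1)},V,Z)$, with known probabilities $\nu_i>0$.
- **(M3)** We have $p>0$ and $0<\pi_i<1$. These functions are continuous in $(v,y,z)$ and smooth ($C^\infty$) in $(y,z)$.
- **(M4)** $(W,Z)$ is a valid backdoor adjustment set, and every treatment has positive probability given $(W,Z)$.

Every variable above may affect $R_Y$. The observed data identify

$$q_i(y,z)=p(Y=y,R_Y=1\mid v,z,I=i)=p(y\mid z)\,\pi_i(y,z).$$

They therefore identify the *incentive score* $\rho=(\rho_1,\dots,\rho_k)$, where

$$\rho_i=q_i/q_0=\pi_i/\pi_0,\qquad \rho_0=1. \tag{1}$$

Among respondents, the conditional probability of $I=i$ is proportional to $\nu_i\rho_i$. Condition C2 thus says that $\rho$ does not vary with the treatment.

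### Target of Inference

We seek the average causal effect $\mathbb E[Y^{(a,1)}-Y^{(a',1)}]$, where $Y^{(a,1)}$ is the true outcome under treatment $a$. It suffices to treat one level $a$ at a time.

## 4 Identification

A *shadow path* for $(v,y)$ is a continuous path in $\Omega$ along which $\rho(y,\cdot)$ is constant. When $d>k$, nonconstant shadow paths pass through every point of an open dense set, by the constant rank theorem. A continuous function $w$ of $(v,y,z)$ is *admissible* if, for each $(v,y)$, it is constant along every shadow path for $(v,y)$. The admissible functions are determined by the observed law, and they include all continuous functions of $(v,y,\rho)$.

Our substitute for the shadow variable assumption is:

- **(S)** The true weight $1/\pi_0$ is admissible.

For a binary incentive, S holds whenever $\pi_1=T_{v,y}(\pi_0)$ for unknown maps such that $T_{v,y}(x)/x$ is constant on no interval. Indeed, along a shadow path $\pi_0$ sweeps out an interval on which this ratio is constant, so the interval is a point. Examples are a nonzero shift on the logit or probit scale, and the conversion of a fixed fraction of refusers. The scale and the size of the effect may depend on $(v,y)$, and $\pi_0$ is unrestricted.

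The true weight solves the observed data equation $\mathbb E[R_Yw\mid V,Z,I=0]=1$, that is,

$$\int q_0(y,z)\,w(y,z)\,dy=1\quad\text{for all }(v,z). \tag{2}$$

**Theorem 1.** *Assume M1–M4 and S.*

*(i) If (2) has a unique admissible solution $w$, then*

$$\mathbb E[Y^{(a,1)}]=\mathbb E\left[\frac{R_Y\,\mathbb I(A=a)\,w(Y,Z)\,Y}{\rho_I(Y,Z)\;p(A=a\mid W,Z)}\right]. \tag{3}$$

*(ii) If $\mathcal Y=\{0,1\}$, the solution is unique unless, for some $v$ and on some nonempty open set,*

$$\operatorname{logit}p(1\mid z)=\phi_0(z)+\phi_1(z),$$

*where each $\phi_y$ is continuous and constant along the shadow paths for $(v,y)$ in that set.*

*Proof.* In (i), S and uniqueness give $w=1/\pi_0$, so $w/\rho_I=1/\pi_I$. Averaging over $R_Y$ cancels this factor. What remains is the usual treatment-weighted mean, which equals $\mathbb E[Y^{(a,1)}]$ by M4.

In (ii), let $w$ be an admissible solution. The function $e=\pi_0w-1$ is admissible by S, and (2) gives

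$$p(0\mid z)e(0,z)+p(1\mid z)e(1,z)=0.$$

Hence $e(0,z)$ and $e(1,z)$ vanish together. On the open set where they do not vanish, $\operatorname{logit}p(1\mid z)=\log|e(0,z)|-\log|e(1,z)|$. ∎

Section 7 gives a numerical instance. We next remove the need to assume either S or uniqueness.

## 5 Tests For Identification Conditions

### 5.1 Method

We propose to check the following property of the observed law.

- **(C)** Equation (2) has an admissible solution.

Clearly S implies C. The converse can fail through cancellation between the outcome law and the response mechanism. We show that such cancellation is exceptional, much as violations of faithfulness are (Meek, 1995). Fix any $p$ and $\pi$ satisfying M3, and consider the outcome laws

$$p^\theta(y\mid z)\propto p(y\mid z)\exp\theta(y,z).$$

The response mechanism stays fixed as $\theta$ varies. The same $\theta$ is used for all $v$, so if the treatment has no effect under $p$, it has none under $p^\theta$.

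**Theorem 2.** *Assume M1–M3, $|\mathcal Y|=K$, and $d>k$. Choose an integer $r$ with*

$$\binom{r+d}{d}>K\binom{r+k}{k}, \tag{4}$$

*and let each $\theta(y,\cdot)$ be a polynomial of degree at most $r$. For Lebesgue-almost every $\theta$, every admissible solution of (2) under $p^\theta$ equals $1/\pi_0$. Consequently C holds if and only if S holds, and under C and M4 the effect is identified by (3).*

For a binary incentive, $r=2K-1$ works for all $d\ge2$, and $r=1$ works for $d\ge2K$. With a binary outcome and four continuous covariates, the theorem thus covers almost every logistic regression.

*Proof.* By continuity it suffices to treat a countable dense set of values of $v$. A countable union of null sets is null, so we fix one value.

*Step 1: local coordinates.* Rank is bounded and lower semicontinuous. Hence the set $\Omega_0$ of points near which every $D_z\rho(y,\cdot)$ has constant rank is open and dense. Near such a point, the constant rank theorem gives for each $y$ a chart onto a cube in which $\rho(y,\cdot)$ depends only on the first $k$ coordinates. Any path that fixes these coordinates is a shadow path.

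We may therefore cover $\Omega_0$ by countably many open sets $U$, each carrying smooth maps $\sigma_y:U\to(-1,1)^k$, such that every admissible $w$ has the form

$$w(y,\cdot)=H_y\circ\sigma_y\quad\text{on }U$$

with $H_y$ continuous. These choices do not depend on $\theta$.

*Step 2: counting coefficients.* Fix $U$ and $z_0\in U$, and put $N=\binom{r+d}{d}$ and $N'=\binom{r+k}{k}$. Let $\mathcal E$ consist of the order-$r$ Taylor polynomials at $z_0$ of the tuples

$$e_y=\pi_0(y,\cdot)\,(h_y\circ\sigma_y)-c,\qquad y\in\mathcal Y,$$

with $h_y$ smooth and $c\in\mathbb R$. This is a vector space of dimension at most $KN'+1$, and it does not depend on $\theta$. We claim that for almost every $\theta$, all $e\in\mathcal E$ satisfy

$$\sum_y p^\theta(y\mid z)e_y(z)=O(|z-z_0|^{r+1})\ \Longrightarrow\ e_y(z_0)=0\text{ for all }y. \tag{5}$$

Suppose (5) fails. After rescaling, $e_{y_0}(z_0)=1$ for some $y_0$, which confines $e$ to an affine space of dimension at most $KN'$. To order $r$ at $z_0$,

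$$\exp\theta(y_0,z)=-\frac{\sum_{y\ne y_0}p(y\mid z)\,e_y(z)\exp\theta(y,z)}{p(y_0\mid z)\,e_{y_0}(z)}.$$

Take logarithms. Since $\theta(y_0,\cdot)$ has degree at most $r$, its coefficients are a smooth function of $e$ and the other $K-1$ polynomials, on the open set where the right side is positive at $z_0$. The failing values of $\theta$ thus lie in $K$ smooth images of manifolds of dimension at most $KN'+(K-1)N$. By (4) this is less than $KN$, so they form a null set.

From now on, take $\theta$ such that (5) holds on a countable dense subset of each $U$.

*Step 3: elimination.* Let $x(z)$ list $c$ and the derivatives of order at most $r$ of each $h_y$ at $\sigma_y(z)$. At a given point, every such list is attained by polynomials. By the chain and product rules there are smooth matrix functions $B$ and $G$ such that:

- $B(z)x(z)$ lists the derivatives of order at most $r$ of $\sum_y p^\theta e_y=\sum_y q_0\,(h_y\circ\sigma_y)-c$;
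- $G(z)x(z)$ lists the values $e_y(z)$.

Statement (5) says that $\ker B\subset\ker G$ on a dense set. Let $U^*$ be the open dense subset of $U$ where $B$ has locally constant rank. There the Moore–Penrose inverse $B^+$ is smooth. The continuous matrix $G-GB^+B$ vanishes on a dense subset of $U^*$, and hence on all of it. Put $L=GB^+$ and $c=1$. For $w(y,\cdot)=h_y\circ\sigma_y$ with $h_y$ smooth, we obtain

$$\pi_0(y,\cdot)w(y,\cdot)-1=\sum_{|\alpha|\le r}L_{y\alpha}\,\partial^\alpha\Big(\sum_{y'}q_0(y',\cdot)w(y',\cdot)-1\Big)\quad\text{on }U^*.$$

Multiply by test functions $\phi_y\in C_c^\infty(U^*)$, sum over $y$, and integrate by parts. With $g=\sum_{y,\alpha}(-1)^{|\alpha|}\partial^\alpha(L_{y\alpha}\phi_y)$, this gives

$$\sum_y\int\phi_y\,(\pi_0w-1)\,dz=\int g\,\Big(\sum_yq_0w-1\Big)dz. \tag{6}$$

Both sides are continuous under locally uniform convergence of the $h_y$. Approximating the continuous functions $H_y$ by smooth ones extends (6) to every admissible $w$.

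Let $\Omega^*$ be the union of the sets $U^*$. It is open and dense in $\Omega$. By a partition of unity, for any $\phi_y\in C_c^\infty(\Omega^*)$ there is one $g\in C_c^\infty(\Omega^*)$ such that (6) holds for all admissible $w$. If $w$ solves (2), the right side is zero. Hence $\pi_0w=1$ on $\Omega^*$, and on $\Omega$ by continuity. ∎

A continuous outcome requires a different argument, since Step 2 would involve infinitely many unknowns. Recall that a set is *residual* if it contains a countable intersection of open dense sets.

**Theorem 3.** *Assume M1–M3, that $\mathcal Y$ is an interval, and that $d>k+1$. Suppose $D_z\rho$ has constant rank for each $v$. Then the conclusions of Theorem 2 hold for a residual, and hence dense, set of $\theta\in C^\infty(\mathcal Y\times\mathbb R^d)$.*

The rank condition involves only the observed law. The proof is in Appendix A. Its idea is that the extra covariate leaves a direction in which admissible weights cannot oscillate rapidly for any outcome value, while the outcome law can.

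Neither theorem uses M4 to recover the weights. Once C holds, the joint law of $(Y^{(1)},A,W,Z)$ is available. The backdoor test of Entner et al. (2013) can then be applied, under their assumptions, to the outcome itself.

### 5.2 Limitations

The numbers of covariates in Theorems 2 and 3 cannot be reduced.

**Theorem 4.** *Assume M1–M4, with $k=1$ and $W$ empty, and fix a treatment level $a$.*

*(i) Let $\mathcal Y$ be finite with largest element $y^*$, and let $\Omega$ be an interval. Suppose S holds, $\sup\pi_i<1$ for each $i$, and $\rho(y^*,\cdot)$ is strictly monotone in arm $a$. Whatever the outcome law, another model satisfying M1–M4 and S has the same observed law and a different causal effect.*

*(ii) Let $\mathcal Y=[0,2\pi]$, let $\Omega$ be the unit disc, and let $\rho=2+z_1\cos y+z_2\sin y$ in arm $a$. Suppose that in this arm $p-1/(2\pi)$ and $\pi_0-1/4$ are smooth up to the boundary, with $z$-derivatives of orders zero to six bounded by a sufficiently small $\delta$. Then in this arm (2) has two admissible solutions $w>\rho$ that give different values of (3), whether or not S holds.*

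The proof is in Appendix B. In (ii), the inequality $w>\rho>1$ means that both solutions correspond to valid response probabilities.

The exceptional outcome laws depend on the response mechanism, and some have natural descriptions. One arises when the outcome and the response depend on $Z$ through the same single index, so that the exception in Theorem 1(ii) applies. Another arises when a fraction of the population, constant in $(V,Z)$, never responds, while the rest satisfy S. Then C holds, with a solution that recovers the outcome law of the rest. No observed data test can detect this second case. Finally, genericity in Theorem 3 is topological and is not a probability statement.

## 6 Estimation Procedure

We now consider $n$ independent observations with a finite outcome. Take $W$ empty and $\Omega=(0,1)^d$, and fix $a$. Let $f$ be the density of $Z$ and $\kappa(z)=p(A=a\mid Z=z)$. Suppose $f$, $\kappa$, $p$ and the $\pi_i$ extend to smooth positive functions on the closed cube.

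Let $\mathcal B_s(M)$ be the class of functions whose derivatives of order less than $s$ are bounded by $M$ and $M$-Lipschitz. Fix an integer $s>d/2$, and take $M$ large enough that $1/\kappa$ and every $\rho_i(y,\cdot)$ lie in $\mathcal B_s(M)$.

A candidate $\eta=(u,\tilde\rho,H)$ consists of a treatment weight $u\in\mathcal B_s(M)$, scores $\tilde\rho_i(y,\cdot)\in\mathcal B_s(M)$, and functions $H_y\in\mathcal B_{s+1}(M)$ on $[-M,M]^k$. Its response weight is $\tilde w(y,z)=H_y(\tilde\rho(y,z))$. We test the following smooth version of S, which the logit, probit and conversion examples satisfy for large $M$.

- **(S$_M$)** In arm $a$, $1/\pi_0(y,z)=H_y(\rho(y,z))$ for some $H_y\in\mathcal B_{s+1}(M)$.

With $J_i=\mathbb I(A=a,I=i)/\nu_i$, define the residuals

$$\epsilon_1=\mathbb I(A=a)u(Z)-1,\qquad \epsilon_2=J_0\{R_Y\tilde w(Y,Z)-1\},$$
$$\epsilon_{y,i}=R_Y\,\mathbb I(Y=y)\{J_i-J_0\tilde\rho_i(y,Z)\}.$$

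Writing $\mathbb P_n$ for the sample average, let

$$\Delta_n(\eta)=\max_\epsilon\ \sup_{b\in\mathcal B_s(1)}\big|\mathbb P_n[b(Z)\epsilon]\big|.$$

The procedure has three steps.

1. Find a minimizer $\hat\eta$ of $\Delta_n$, with weights $\hat u,\hat w$ and minimum value $\hat\Delta$.
2. Reject S$_M$ if $\hat\Delta>n^{-1/2}\log n$.
3. Otherwise report $\hat\psi_\omega=\mathbb P_n[\omega(Z)\,\hat u(Z)\,J_0R_Y\,\hat w(Y,Z)\,Y]$ as an estimate of $\psi_\omega=\mathbb E[\omega(Z)Y^{(a,1)}]$.

The choice $\omega\equiv1$ gives the counterfactual mean, and other choices trim the covariate space.

**Theorem 5.** *Assume M1–M4 and the conditions of this section. Let the outcome law be $p^\theta$, with $\theta$ outside the null set constructed in the proof of Theorem 2.*

*(i) Under S$_M$, $\hat\Delta=O_p(n^{-1/2})$. Otherwise $\hat\Delta$ converges in probability to a positive constant.*

*(ii) Under S$_M$, the estimate with $\omega\equiv1$ converges in probability to $\mathbb E[Y^{(a,1)}]$.*

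*(iii) For every $\omega\in C_c^\infty(\Omega^*)$ there is a constant $c_\omega$ such that, whether or not S$_M$ holds,*

$$|\hat\psi_\omega-\psi_\omega|\le c_\omega\hat\Delta+O_p(n^{-1/2}).$$

The proof is in Appendix C. Thus the test is consistent, its statistic bounds the estimation error, and trimmed effects are estimated at rate $n^{-1/2}$ under S$_M$. The set $\Omega^*$ is constructed from the observed law alone. The function $g$ in (6) plays the role of the representer that root-$n$ estimation in inverse problems requires (Severini and Tripathi, 2012; Li et al., 2023); here its existence is proved. The constants depend on the law, and we make no claim about the cost of the nonconvex minimization.

## 7 Numerical Example

We give an exact calculation in place of a simulation. Consider four covariate profiles in one arm, with a binary outcome. Baseline response is $1/2$ or $3/4$ when $Y^{(1)}=0$, and $1/4$ or $1/2$ when $Y^{(1)}=1$. The incentive multiplies the odds of response by $2$ in the first case and by $5$ in the second. The analyst sees only the following table.

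| Profile | $q_0(0,z)$ | $q_0(1,z)$ | $\rho(0,z)$ | $\rho(1,z)$ |
|---|---|---|---|---|
| 1 | 1/4 | 1/8 | 4/3 | 5/2 |
| 2 | 1/4 | 1/4 | 4/3 | 5/3 |
| 3 | 3/8 | 1/8 | 8/7 | 5/2 |
| 4 | 3/16 | 3/8 | 8/7 | 5/3 |

No two profiles share both scores, so no pair passes the analogue of C2. Assign weights $x_1,x_2$ to the two scores for outcome $0$, and $t_1,t_2$ to those for outcome $1$. Equation (2) becomes

$$\tfrac14x_1+\tfrac18t_1=\tfrac14x_1+\tfrac14t_2=\tfrac38x_2+\tfrac18t_1=\tfrac3{16}x_2+\tfrac38t_2=1.$$

The unique solution is $(x_1,x_2,t_1,t_2)=(2,4/3,4,2)$. These are the true weights, and they give outcome probabilities $1/2$, $1/2$, $1/2$ and $3/4$.

For profile 1, where the truth is $1/2$, the complete cases with $I=0$ give $1/3$. The separable logistic model of Sun et al. (2018) gives $5/8$, and the Wald ratio of Zhang et al. (2025) gives $9/13$. A third score for outcome $1$ would produce six equations in five unknowns. Such surplus equations are what make C informative.

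## 8 Conclusion

A randomized incentive identifies curves in covariate space that can take the place of a shadow variable. For generic outcome laws, solvability of one weighting equation verifies that they do, and identifies the causal effect. With a binary incentive this takes two continuous covariates for a finite outcome and three for a continuous one.

Several questions remain. What is the limit distribution of an efficient estimator, and what rate is possible without trimming? Does Theorem 3 hold for almost every member of a finite-dimensional family? Can the procedure be made practical at the sample sizes of real surveys?

# APPENDIX

## A Proof of Theorem 3

The space of tilts $\theta$ carries the topology of locally uniform convergence of all derivatives, under which it is a Baire space. As in Theorem 2, we may fix $v$.

*A direction of oscillation.* Fix $z_0\in\Omega$. The vectors $D_z\rho(y,z_0)^\top t$, with $y\in\mathcal Y$ and $t\in\mathbb R^k$, form a smooth image of a set of dimension $k+1<d$. Choose $\xi\in\mathbb R^d$ outside this image.

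Let $\Pi(y,z)$ be the orthogonal projection onto $\ker D_z\rho(y,z)$. It is smooth because the rank is constant. Since $\mathcal Y$ is compact, $\Pi\xi\ne0$ on $\mathcal Y\times U$ for some ball $U$ around $z_0$ with closure in $\Omega$. The vector field $X=\Pi\xi/|\Pi\xi|^2$ satisfies $X\cdot\xi=1$, and its integral curves are shadow paths.

*Admissible weights do not oscillate in this direction.* Let $w$ be admissible, and write $\|w\|=\sup_{\mathcal Y\times U}|w|$. Let $b\in C_c^\infty(\mathcal Y\times U)$, and let $\Phi_t$ be the local flow of $X(y,\cdot)$. Since $w$ is invariant under the flow, $\int w\,(b\circ\Phi_t)\det D\Phi_t\,dz$ is constant for small $t$. Differentiating at zero gives $\int w\operatorname{div}(Xb)\,dz=0$.

Replacing $b$ by $b\exp(\mathrm i\lambda\xi\cdot z)$ yields

$$\int wb\exp(\mathrm i\lambda\xi\cdot z)\,dz=\frac{\mathrm i}{\lambda}\int w\operatorname{div}(Xb)\exp(\mathrm i\lambda\xi\cdot z)\,dz.$$

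Iterate this identity, once for $w$ with amplitude $\pi_0b$ and once for the constant weight $1$ with amplitude $b$. For every $m$ and all $\lambda\ge1$, we get

$$\Big|\iint(\pi_0w-1)\,b\cos(\lambda\xi\cdot z)\,dy\,dz\Big|\le c_{b,m}\,\lambda^{-m}(1+\|w\|), \tag{7}$$

where $c_{b,m}$ does not depend on $w$.

*Open dense sets of tilts.* Put $P^\theta=p\exp\theta$. For $\phi\in C_c^\infty(\mathcal Y\times U)$ and $j\ge1$, let $\mathcal O_{\phi,j}$ be the set of $\theta$ for which some $g\in C_c^\infty(U)$ satisfies

$$\sup_{w\text{ admissible}}\frac{\big|\iint(gP^\theta-\phi)(\pi_0w-1)\,dy\,dz\big|}{1+\|w\|}<\frac1j. \tag{8}$$

This set is open, because changing $\theta$ to $\theta'$ changes the supremum by at most $\|g(P^\theta-P^{\theta'})\|_{L^1}$.

To see that it is dense, take any $\theta$ and any $m\ge1$. For large $\lambda$, define $\theta_\lambda$ by

$$P^{\theta_\lambda}=P^\theta+\lambda^{-m}\phi\cos(\lambda\xi\cdot z),$$

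leaving $\theta$ unchanged off the support of $\phi$. Then $\theta_\lambda\to\theta$ uniformly with all derivatives of order less than $m$. Choose $\chi\in C_c^\infty(U)$ with $\chi\phi=\phi$, and set $g=2\lambda^m\chi\cos(\lambda\xi\cdot z)$. Then

$$gP^{\theta_\lambda}-\phi=2\lambda^m\chi P^\theta\cos(\lambda\xi\cdot z)+\phi\cos(2\lambda\xi\cdot z).$$

By (7) with exponent $m+1$, the supremum in (8) is $O(1/\lambda)$. So $\theta_\lambda\in\mathcal O_{\phi,j}$ for large $\lambda$. Since $m$ was arbitrary, density follows.

*Conclusion.* Cover $\Omega$ by countably many such balls. For each ball, take a countable family of functions $\phi$ that is dense in $L^1(\mathcal Y\times U)$. Let $\theta$ lie in all the corresponding sets $\mathcal O_{\phi,j}$.

If an admissible $w$ solves (2), then $\int P^\theta(\pi_0w-1)\,dy=0$ for every $z$. By (8), $|\iint\phi(\pi_0w-1)|\le(1+\|w\|)/j$ for every $j$ and every $\phi$ in the family. Hence $\pi_0w=1$. ∎

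## B Proof of Theorem 4

**(i)** Leave the other arms unchanged. In arm $a$, set

$$\tilde p(y\mid z)=(1-\varepsilon)p(y\mid z)+\varepsilon\,\mathbb I(y=y^*),\qquad\tilde\pi_i=q_i/\tilde p.$$

The observed law is unchanged. For $y\ne y^*$ we have $\tilde\pi_i=\pi_i/(1-\varepsilon)$, which is less than one for small $\varepsilon>0$ and is still constant along shadow paths. For $y^*$ we have $\tilde\pi_i\le\pi_i$, and every shadow path is constant by strict monotonicity. So S holds. The mean in arm $a$ increases by $\varepsilon(y^*-\mathbb E[Y^{(a,1)}])>0$.

**(ii)** We perturb the Fourier inversion formula for the Radon transform. Write $8\pi q_0=1+b$, so that (2) reads $\int(1+b)w\,dy=8\pi$.

Using a bounded linear extension operator and a cutoff, extend $b(y,\cdot)$ to $\mathbb R^2$, with support in $|z|\le2$ and derivatives up to order six of size $O(\delta)$. Then

$$b(y,z)=\int\hat b(y,\zeta)\exp(\mathrm i\zeta\cdot z)\,d\zeta,\qquad|\hat b(y,\zeta)|\le c\,\delta(1+|\zeta|)^{-6}.$$

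Consider the Banach space of continuous $h:\mathbb R^2\to\mathbb C$ with finite norm $\|h\|=\sup_\xi(1+|\xi|)^3|h(\xi)|$. With $\gamma(y)=(\cos y,\sin y)$, define

$$w_h(y,z)=\int_0^\infty\exp(\mathrm i\lambda\,\gamma(y)\cdot z)\,h(\lambda\gamma(y))\,\lambda\,d\lambda.$$

This is a continuous function of $(y,\rho)$, and $|w_h|\le\|h\|/2$. Let $y_\xi$ denote the polar angle of $\xi$. Polar coordinates and Fubini's theorem give

$$\int(1+b)w_h\,dy=\int\exp(\mathrm i\zeta\cdot z)(h+\mathcal Kh)(\zeta)\,d\zeta,$$

where

$$\mathcal Kh(\zeta)=\int\hat b(y_\xi,\zeta-\xi)\,h(\xi)\,d\xi.$$

We have $1+|\zeta|\le(1+|\xi|)(1+|\zeta-\xi|)$, and $(1+|\xi|)^{-3}$ is integrable on $\mathbb R^2$. Hence $\|\mathcal K\|=O(\delta)$, and $\mathrm{Id}+\mathcal K$ is invertible for small $\delta$.

For $t=\pm1/8$, let $\ell_t(y)=4+t(y-\pi)$, which integrates to $8\pi$. Let $F=-\int b\,\ell_t\,dy$ and $h=(\mathrm{Id}+\mathcal K)^{-1}\hat F$, so that $\|h\|=O(\delta)$. Then $w=\ell_t+\operatorname{Re}w_h$ is admissible and solves (2). For small $\delta$ it satisfies $w>3>\rho$. Finally,

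$$\int y\,q_0w\,dy=\pi+\frac{t\pi^2}{12}+O(\delta)$$

uniformly in $z$, so the two values of $t$ give different values of (3). ∎

## C Proof of Theorem 5

We write $p$ for the true outcome law. Let $\Delta(\eta)$ and $\Psi(\eta)$ be the population versions of $\Delta_n(\eta)$ and of the estimate at $\eta$. The candidate set is compact in the supremum norm by the Arzelà–Ascoli theorem, and $\Delta_n$, $\Delta$ and $\Psi$ are continuous on it.

For each value of the discrete variables, every function being averaged lies in one fixed class $\mathcal B_s(M')$. This class has bracketing entropy $O(\varepsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Corollary 2.7.2), so it is Donsker because $s>d/2$. Therefore

$$\sup_\eta|\Delta_n(\eta)-\Delta(\eta)|=O_p(n^{-1/2}),\qquad\hat\psi_\omega-\Psi(\hat\eta)=O_p(n^{-1/2}). \tag{9}$$

**(i)** The conditional means of $\epsilon_1$, $\epsilon_2$ and $\epsilon_{y,i}$ given $Z$ are, respectively,

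$$\kappa u-1,\qquad\kappa\Big(\sum_yq_0\tilde w-1\Big),\qquad\kappa q_0(\rho_i-\tilde\rho_i).$$

So $\Delta(\eta)=0$ exactly when $u=1/\kappa$, $\tilde\rho=\rho$, and $\tilde w$ solves (2) in arm $a$. In that case $\tilde w$ is admissible. The proof of Theorem 2, which treats each arm separately, then gives $\tilde w=1/\pi_0$. Hence $\min\Delta=0$ if and only if S$_M$ holds, and (i) follows from (9).

**(ii)** Under S$_M$, (9) gives $\Delta(\hat\eta)\to0$ in probability. By compactness, $\hat\eta$ approaches the zero set of $\Delta$, on which $\Psi=\mathbb E[Y^{(a,1)}]$ for $\omega\equiv1$. Continuity of $\Psi$ and (9) give the claim.

**(iii)** For any candidate, the function $w(y,z)=H_y(\rho(y,z))$ built from the true score is admissible. Moreover

$$\tilde w-w=\sum_i(\tilde\rho_i-\rho_i)\Gamma_{y,i},\qquad\Gamma_{y,i}=\int_0^1\partial_iH_y\big(\rho+t(\tilde\rho-\rho)\big)\,dt.$$

Apply (6) to $w$ with $\phi_y=\omega f\,y\,p(y\mid\cdot)$. The resulting $g$ is smooth and does not depend on $\eta$. Adding and subtracting $\tilde w$ gives the exact identity

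$$\Psi(\eta)-\psi_\omega=\mathbb E\Big[\omega\Big(\sum_yy\,q_0\tilde w\Big)\epsilon_1\Big]+\mathbb E\Big[\frac{g}{f\kappa}\,\epsilon_2\Big]-\sum_{y,i}\mathbb E\Big[\frac{(\omega fy-g)\Gamma_{y,i}}{f\kappa}\,\epsilon_{y,i}\Big].$$

Each residual is multiplied by a function of $Z$ lying in a class $\mathcal B_s(M'')$, with $M''$ independent of $\eta$. Hence $|\Psi(\eta)-\psi_\omega|\le c_\omega\Delta(\eta)$ for every candidate. Taking $\eta=\hat\eta$ and applying (9) proves (iii). ∎
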